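\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{Accelerated SVD-Preconditioned Gradient Descent for Analytic Nonlinear Least Squares Problems:\\ A Fourth-Root Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the gains from SVD preconditioning and from momentum can be multiplied for least-squares problems with a real analytic residual $F$. No convexity or rank condition is assumed. The method differentiates the preconditioned objective $\frac12\|(JJ^\top+\mu I)^{-p/2}F\|^2$ exactly, where $J$ is the Jacobian, $p\in[0,1]$ is rational and $\mu$ is proportional to the residual. It minimizes this objective by restarted momentum steps with a randomly centered Tikhonov term. Near any zero with \L ojasiewicz exponent $\vartheta\in[\frac12,1)$, isolated or not, it reaches $\|F\|\le\eps$ with high probability in $O(\eps^{-(\vartheta-p/2)}\log^2\frac1\eps)$ steps. For $p=1$ this halves the exponent of the Levenberg--Marquardt method. For $p=1$ and bounded sublevel sets, it finds a point with $\|F\|\le\eps$ or $\|J^\top F\|\le\eps\|F\|$ from any start in $O(\eps^{-1/2}\log^3\frac1\eps)$ expected steps. Up to logarithms, this is the fourth root of the bound for gradient descent. The global constant is uniform over compact analytic families of problems, however ill-conditioned, but depends non-explicitly on the family and the dimension.
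\end{abstract}

\section{Introduction}
Nonlinear least-squares problems arise throughout computational mathematics, from discretized differential equations to the training of neural networks. Their Jacobians are often nearly singular, and the iterates must then follow long, curved valleys. Two remedies are standard: preconditioning with spectral information from the Jacobian, and momentum.

Chang, Hao and Liu~\cite{CHL} combine the two. Their SVD-preconditioned gradient descent (SPGD) multiplies the gradient by $(J^\top J)^{-1/2}$, a direction related to the half-inverse gradients of~\cite{SHT}. At a zero near which $J$ has constant rank, they show that the iteration count scales with the condition number $\kappa$ instead of $\kappa^2$. They then add Adam-type momentum and consider the preconditioners $(J^\top J+\mu I)^{-p}$. That part of their analysis yields no gain from momentum, and they leave the best exponent $p$ open. The underlying question is whether the two remedies compound on nonlinear problems, in particular at singular solutions and far from any solution.

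At a singular zero of an analytic map $F$, the role of the condition number is played by the exponent in the \L ojasiewicz inequality~\cite{Loj},
\begin{equation}\label{eq:loj}
S(\theta):=\frac{\|J(\theta)^\top F(\theta)\|}{\|F(\theta)\|}\ \ge\ c_0\|F(\theta)\|^{\vartheta},\qquad \vartheta\in[\tfrac12,1).
\end{equation}
The usual descent argument~\cite{AB} shows that gradient descent (GD) reaches $\|F\|\le\eps$ in $O(\eps^{-2\vartheta})$ steps. For the Levenberg--Marquardt (LM) method with damping proportional to $\|F\|$, it gives $O(\eps^{-(2\vartheta-1)})$ when $\vartheta>\frac12$; see~\cite{NesGN,AAFV} for methods of this type. Both exponents are attained by $F(\theta)=\theta^k$ with $k>2$, and they tend to $2$ and $1$ as $k$ grows.

The closest acceleration results need more structure. Momentum gives a local square-root gain under the Polyak--\L ojasiewicz condition~\cite{KW,FY}, where the minimizers form a nondegenerate manifold. Inertial prox-linear methods accelerate in the presence of convexity~\cite{DP}. Faster local rates are known under fourth-order growth~\cite{DDJ} and for corank-one polynomial systems~\cite{KKZ}. Globally, cubic regularization finds a point with $\|F\|\le\eps$ or $S\le\eps$ in $O(\eps^{-3/2})$ steps~\cite{CGT}, and recent worst-case bounds for Gauss--Newton methods are given in~\cite{YG}. These global bounds do not need analyticity.

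In this paper we construct an accelerated SPGD method (ASPGD) in which the two gains compound for every analytic residual. Up to logarithmic factors, it needs the following numbers of steps.
\begin{itemize}
\item Near any zero satisfying~\eqref{eq:loj}, it needs $\eps^{-(\vartheta-p/2)}$ steps with high probability, for every rational $p\in[0,1]$ (Theorem~\ref{thm:local}). For $p=1$ the exponent is half that of LM and less than a quarter of that of GD.
\item With a bounded sublevel set, it needs $\eps^{-(1-p/2)}$ expected steps from any start to reach $\|F\|\le\eps$ or $S\le\eps$. If moreover $S\ge1/\kappa$ on that set and $p=1$, it needs $\sqrt\kappa$ expected steps to reach $\|F\|\le\eps$ (Theorem~\ref{thm:global}).
\end{itemize}
Both results follow from Theorem~\ref{thm:anchor}. Under boundedness and smoothness assumptions, it states that adding $\frac\lambda2\|\theta-a\|^2$ with a random center $a$ lets momentum find an $\eps$-stationary point in $O(\lambda^{-1/2}\log\frac1\eps)$ steps, uniformly over a subanalytic family. This is the bound one would have for a convex function.

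There are two restrictions. First, ASPGD is not the algorithm of~\cite{CHL}: it is damped and randomized, and it differentiates through the preconditioner. Second, the constants depend on the dimension and are not explicit. For first-order methods on general smooth functions, a dimension-free acceleration is impossible even under the Polyak--\L ojasiewicz condition~\cite{YFL}. Our results concern local methods with a fixed cost per step, and we do not compare them with algebraic solvers or with methods that minimize higher-order models.

Several ingredients come from earlier work. For $p=1$ our objective is an envelope in the spirit of~\cite{STP}. Tikhonov regularization for making gradients small appears in~\cite{NesSmall}, and restarted frictionless dynamics in~\cite{SC}. Exponentially distributed extrapolation is used in~\cite{Even,ZC,Her}. Virial arguments with Euler-type vector fields for analytic potentials go back to Palamodov~\cite{Pal}. Generic tilts are studied in~\cite{DIL}, uniform estimates along definable curves in~\cite{DK}, and Lipschitz vector fields on subanalytic sets in~\cite{Par}. The main new tool is Theorem~\ref{thm:field}, a uniform Lipschitz form of the Polyak--\L ojasiewicz inequality after a random tilt.

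The rest of the paper is arranged as follows. Section~\ref{sec:method} derives the method and proves local convergence. Section~\ref{sec:momentum} analyzes the momentum framework and proves global convergence. Section~\ref{sec:concl} concludes. Auxiliary lemmas are proved in the appendices.

\section{Accelerated SVD-Preconditioned Gradient Descent (ASPGD) method}\label{sec:method}
We consider
\[
\min_{\theta}\ f(\theta):=\tfrac12\|F(\theta)\|^2,\qquad \theta\in\R^m,\quad F(\theta)\in\R^n,
\]
and write $J$ for the Jacobian of $F$. Norms are Euclidean norms or the induced operator norms, and $\B(\theta,R)$ is an open ball. The slope $S$ in~\eqref{eq:loj} is the norm of the gradient of $\|F\|$. It is defined where $F\neq0$, and inequalities for $S$ are understood at such points.

\begin{assumption}\label{as:analytic}
Let $\rho\ge1$ and $\Omega=\B(0,\rho)$.
\begin{itemize}
\item $F=F_\omega$ belongs to a family that is real analytic in $(\omega,\theta)$ on a neighborhood of $P\times\overline\B(0,\rho+1)$, where $P$ is a compact box.
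\item $\|D^jF\|\le1$ on $\overline\B(0,\rho+1)$ for $j=1,2,3$, and the initial point $\theta_0\in\Omega$ satisfies $\|F(\theta_0)\|\le1/16$.
\end{itemize}
\end{assumption}
The second item is a normalization, obtained by multiplying the family by a constant. The box $P$ may be a single point. It may also contain all bounded data sets of a given size for a fixed $\tanh$ network, or all bounded coefficients of polynomial systems of a given size and degree.

\subsection{Method derivation}
SPGD is derived in~\cite{CHL} from the objective $\frac12\|AF\|^2$, where $A$ is built from the SVD of $J$ and is treated as constant in the differentiation. We keep its dependence on $\theta$. For a fixed rational $p\in[0,1]$ and a damping $\mu>0$, let
\begin{equation}\label{eq:energy}
E_\mu(\theta)=\tfrac12\big\langle F,(JJ^\top+\mu I)^{-p}F\big\rangle,\qquad B=(J^\top J+\mu I)^{-p}.
\end{equation}
Let $r$ be the current residual norm and take $\mu=16r$. Lemma~\ref{lem:energy} shows that, on the relevant sublevel set,
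\[
\|\nabla E_\mu-B\nabla f\|\le\tfrac12\|B\nabla f\|,\qquad \|\nabla^2E_\mu\|\le4 .
\]
Thus a correction turns the damped SPGD direction into an exact gradient with bounded curvature. The values of $E_\mu$ range up to order $r^{2-p}$, so momentum can build up steps of length $r^{1-p/2}$. For $f$ itself the corresponding length is $r$.

The correction requires one reverse differentiation through $J$. For $p=1$ it is a single Hessian--vector product:
\[
\nabla E_\mu=\Big(I-\sum\nolimits_i w_i\nabla^2F_i\Big)J^\top w,\qquad w=(JJ^\top+\mu I)^{-1}F .
\]

Algorithm~\ref{alg:epoch} is the momentum iteration. With $s_t\equiv1$ it would be Nesterov's scheme with momentum parameter one. Algorithm~\ref{alg:main} applies it to $E_\mu$ plus a Tikhonov term. All random draws are independent.

\begin{algorithm}[ht]
\caption{$\mathrm{Epoch}(\Psi,x_0,T,\bar v)$}\label{alg:epoch}
\begin{algorithmic}[1]
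\State $u_0\gets0$
\For{$t=0,\dots,T-1$}
\State Draw $s_t$ from the exponential distribution with mean $1$ and set $y_t=x_t+s_tu_t$
\State Leave the loop if $y_t$ is outside the domain of $\Psi$ or $\Psi(y_t)\ge\bar v$
\State $g_t=\frac15\nabla\Psi(y_t)$,\quad $x_{t+1}=y_t-g_t$,\quad $u_{t+1}=u_t-g_t$
\EndFor
\State \Return a computed point $x_t$ with the smallest value of $\Psi$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{ASPGD method}\label{alg:main}
\begin{algorithmic}[1]
\State $\theta\gets\theta_0$,\quad $T\gets2$
\While{$F(\theta)\ne0$}
\State $r=\|F(\theta)\|$,\quad $\mu=16r$,\quad $e=r\mu^{-p/2}$,\quad $R=\min\{Te,1\}$
\State Draw $\xi$ uniformly from $\B(0,1)$ and set $\Psi=E_\mu+\frac1{2T^2}\|\cdot-\,\theta-R\xi\|^2$ on $\Omega$
\State $y\gets\theta$
\State While $\|\nabla\Psi(y)\|>R/T^2$, and at most $\lceil\log^2T\rceil$ times, set $y\gets\mathrm{Epoch}(\Psi,y,T,2e^2)$
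\State $d=(J^\top J+\mu I)^{-1}J^\top F$ evaluated at $y$,\quad $x=y-d$
\State If $\|F(x)\|\le r/2$, set $\theta\gets x$ and $T\gets2$; otherwise set $T\gets2T$
\EndWhile
\end{algorithmic}
\end{algorithm}

One pass through the outer loop is a \emph{stage}, and $x$ is its \emph{candidate}. The candidate is \emph{accepted} if $\|F(x)\|\le r/2$. The consecutive stages with the same $\theta$ form a \emph{round}. A \emph{step} is one pass through the loop of Algorithm~\ref{alg:epoch}, one gradient test, or one computation of a candidate. It uses at most two SVDs and one gradient of $E_\mu$. The run is aborted if $\theta$ or some $x_t$ leaves $\Omega$; this does not happen on the events described in our theorems.

A stage takes $O(T\log^2T)$ steps. Suppose that every stage of a round with $T\ge T^*\ge2$ is the last one counted with conditional probability at least $7/8$. Since $T$ doubles, summing geometric series over the counted stages gives
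\begin{equation}\label{eq:round}
\Ex\sum1\le C\log T^*,\qquad \Ex\sum T\le CT^*,\qquad \Ex[\text{steps}]\le CT^*\log^2T^*,
\end{equation}
with an absolute constant $C$.

\subsection{Local convergence}
Near every zero of an analytic map, inequality~\eqref{eq:loj} holds for some $c_0>0$ and $\vartheta\in[\frac12,1)$. This is the gradient inequality of~\cite{Loj} applied to $f$.

\begin{theorem}[Local convergence at an arbitrary zero]\label{thm:local}
Let Assumption~\ref{as:analytic} hold, let $\theta^*\in\Omega$ be a zero of $F$, and let~\eqref{eq:loj} hold near $\theta^*$. For every $\delta\in(0,1)$ there are a neighborhood $U_\delta$ of $\theta^*$ and a constant $C$ with the following property. For every $\theta_0\in U_\delta$ and $0<\eps<\|F(\theta_0)\|$, with probability at least $1-\delta$, the accepted points of Algorithm~\ref{alg:main} converge to (or reach) a zero of $F$, and one of them satisfies $\|F\|\le\eps$ within
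\[
C\,\eps^{-(\vartheta-p/2)}\log^2(1/\eps)
\]
steps.
\end{theorem}

The proof uses Lemmas~\ref{lem:candidate} and~\ref{lem:stage} of Appendix~\ref{app:A}. Lemma~\ref{lem:stage}, which rests on Theorem~\ref{thm:anchor}, shows that a long stage makes $d$ small. Lemma~\ref{lem:candidate} shows that a rejected candidate with small $d$ is close to a point of small slope.

\begin{proof}
Choose $\rho_*\le1$ such that $\overline\B(\theta^*,2\rho_*)\subset\Omega$ and~\eqref{eq:loj} holds on this ball. Let $\|\theta_0-\theta^*\|<\rho_*$. Define the \emph{reach} of a stage as $3Te+\sqrt r$. Call a stage \emph{good} if the sum of the reaches up to and including it is at most $\rho_*$. This property is known before the stage begins.

By induction, every good stage has $R=Te$, and the closed ball about $\theta$ with radius equal to its reach lies in $\B(\theta^*,2\rho_*)$. Indeed, Lemma~\ref{lem:stage}(i) then applies and gives $\|y-\theta\|+2\|d\|\le3Te+\sqrt r$, so the next base point lies in this ball.

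\medskip\noindent\textbf{Length of a round.}
Let $T^*(r)=C_1r^{p/2-\vartheta}$ with $C_1\ge T_0$, where $T_0$ is the constant of Lemma~\ref{lem:stage}. In a good stage with $T\ge T^*(r)$, that lemma gives
\[
\|d\|\le (C_0/C_1)\,r^{\vartheta}
\]
with probability at least $7/8$. Since $\vartheta\ge\frac12$, for large $C_1$ this implies $\|d\|^2\le r/200$ and $94\|d\|<c_0(r/4)^\vartheta$. If the candidate were rejected, the point $\hat x$ of Lemma~\ref{lem:candidate}(b) would violate~\eqref{eq:loj}. Hence~\eqref{eq:round} holds for every round, provided we count stages only up to and including the first one that is not good.

\medskip\noindent\textbf{Confinement.}
We have $T^*(r)e\le C_1r^{1-\vartheta}$. By~\eqref{eq:round}, the expected total reach of a round with residual $r$ is at most
\[
C\big(r^{1-\vartheta}+\sqrt r\log T^*(r)\big)\le C'r^{(1-\vartheta)/2}.
\]
The residual of round $k\ge0$ is at most $2^{-k}\|F(\theta_0)\|$. By Markov's inequality, all stages are good with probability at least $1-\delta/2$ if $\theta_0$ is close enough to $\theta^*$. On this event every round is finite, because each of its stages has reach at least $\sqrt r$. The accepted points then form a path of finite length, and they converge to or reach a zero.

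\medskip\noindent\textbf{Number of steps.}
The expected number of counted steps in rounds with $r>\eps$ is at most
\[
C\,\Ex\sum_{r>\eps} T^*(r)\log^2T^*(r),
\]
where the residuals in the sum at least halve from one round to the next. The sum is $O(\eps^{p/2-\vartheta}\log^2\frac1\eps)$ if $\vartheta>p/2$, and $O(\log\frac1\eps)$ if $\vartheta=p/2$. A second application of Markov's inequality completes the proof.
\end{proof}

\begin{remark}
The exponent is $\vartheta-\frac14$ for the SPGD value $p=\frac12$, and it is smallest at $p=1$. The value $\vartheta-\frac12$ cannot be improved by a method whose steps have length $O(\sqrt{\|F\|})$, the radius within which the linearization error is $O(\|F\|)$. Indeed, take $F(\theta)=\theta^k$ with $k>2$, so that $\vartheta=1-1/k$. Such a method satisfies $|\theta_{t+1}|\ge|\theta_t|-C|\theta_t|^{k/2}$, and therefore needs at least a constant times $\eps^{-(1/2-1/k)}$ steps from a small nonzero start.
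\end{remark}

\section{Momentum framework with a random Tikhonov center}\label{sec:momentum}
We now analyze Algorithm~\ref{alg:epoch}. For a convex function, acceleration is proved by testing the dynamics against the vector field $\theta-\theta^*$. We first construct a substitute for this field, then prove the accelerated rate, and finally deduce the global convergence of ASPGD.

\subsection{Assumptions and tools}
\emph{Definable} means globally subanalytic, that is, definable in the structure $\R_{\mathrm{an}}$~\cite{DM}. This class contains all semialgebraic sets and the restrictions of analytic functions to compact semialgebraic sets. It is closed under first-order definitions, such as suprema and derivatives. A definable family of nonempty sets has a definable selection, and a definable function on $\R^m$ is $C^1$ outside a closed null set. A family is definable if it is definable jointly in its parameter and its variable.

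We also use the following finiteness principle of Fefferman and Shvartsman~\cite[Theorem~1.1]{FS}.
\begin{quote}
Let $\Gamma$ assign a nonempty compact convex subset of $\R^m$ to each point of a metric space. If the restriction of $\Gamma$ to every set of at most $2^m$ points has a $1$-Lipschitz selection, then $\Gamma$ has a $\gamma$-Lipschitz selection, where $\gamma$ depends only on $m$.
\end{quote}
Throughout this section $\xi$ is uniformly distributed on $\B(0,1)$.

\subsection{Convergence theorem}
\begin{theorem}[Lipschitz fields after a random tilt]\label{thm:field}
Let $\phi_\omega$ be a definable family of $C^1$ functions on open sets $U_\omega\subset\B(0,D)\subset\R^m$, and let $\delta\in(0,1)$. There are $c\in(0,1]$ and $N$ such that, for every $\omega$ and every $\eps>0$, the function $\psi=\phi_\omega-\langle\xi,\cdot\rangle$ has the following property with probability at least $1-\delta$.

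There is a nonempty set $\cC\subset\R$ of at most $N$ points such that, whenever $\dist(v,\cC)\ge\eps$ and $0<\beta\le c\dist(v,\cC)$, some $\gamma$-Lipschitz field $X:\R^m\to\R^m$ satisfies
\begin{equation}\label{eq:field}
\|X\|\le\sqrt\beta\ \text{ on }\R^m,\qquad \langle\nabla\psi,X\rangle\ge\beta\ \text{ on }\{x\in U_\omega:|\psi(x)-v|\le\beta\}.
\end{equation}
\end{theorem}

In particular $\|\nabla\psi\|^2\ge c\dist(\psi,\cC)$ at these levels. The essential additional points are that $X$ is Lipschitz and that the constants do not depend on $\omega$.

\begin{proof}
\textbf{Reduction to finitely many points.}
Let $k=2^m$. Given $(\omega,\xi,v)$, call $\beta>0$ \emph{feasible} if, for all $x_1,\dots,x_k\in U_\omega$ with $|\psi(x_i)-v|\le\beta$, there are vectors $X_i$ with
\begin{equation}\label{eq:feasible}
\|X_i\|\le\sqrt\beta,\qquad \|X_i-X_j\|\le\|x_i-x_j\|,\qquad \langle\nabla\psi(x_i),X_i\rangle\ge\beta .
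\end{equation}
Scaling the vectors shows that every positive number below a feasible one is feasible. If $\beta$ is feasible, apply the finiteness principle to
\[
\Gamma(x)=\{X:\|X\|\le\sqrt\beta,\ \langle\nabla\psi(x),X\rangle\ge\beta\}
\]
on the set $\{|\psi-v|\le\beta\}$. Extend the selection to $\R^m$ by Kirszbraun's theorem and project it onto $\overline\B(0,\sqrt\beta)$. This gives~\eqref{eq:field}.

Let $H(\omega,\xi,v)\in[0,\infty]$ be the supremum of the feasible numbers, with $H=0$ if there are none. We must bound $H$ from below. Introduce a further parameter $\eps'>0$. On the definable set $A=\{H<\infty\}$ the number $\beta=H+\eps'$ is not feasible. Hence there are definable maps $x_i(\omega,\eps',\xi,v)$ on $A$ for which~\eqref{eq:feasible} has no solution and
\begin{equation}\label{eq:level}
\phi_\omega(x_i)-\langle\xi,x_i\rangle=v+\tau_i,\qquad|\tau_i|\le\beta .
\end{equation}

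\medskip\noindent\textbf{Differentiating the points.}
Apply Lemma~\ref{lem:prep}, with parameter $(\omega,\eps')$, to the functions $\tau_i$ and to the coordinates of all $x_i$ and $x_i-x_j$. It provides finitely many definable maps $z_l(\omega,\eps',\xi)$. Apply part (a) of that lemma once more to the coordinates of all $x_i+z_l$. Let $\cC$ be the union of the two finite sets obtained.

Fix $(\omega,\eps')$ and a vector $\xi$ outside the exceptional set of probability $\delta$. Fix $v\notin\cC$ with $H<\infty$, and let $h=\dist(v,\cC)$. Let $z$ be the vector given by Lemma~\ref{lem:prep}(b), and put
\[
q_i=x_i+z,\qquad g_i=\nabla\psi(x_i),\qquad M_i=\partial_\xi x_i+(\partial_vx_i)z^\top .
\]
With a constant $C$ that depends only on the family, $D$ and $\delta$,
\begin{equation}\label{eq:derivs}
\begin{aligned}
h\|\partial_vx_i\|&\le C\min\{1,\|q_i\|\},& h\|\partial_vx_i-\partial_vx_j\|&\le C\|x_i-x_j\|,\\
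\|M_i\|&\le C,& \|M_i-M_j\|&\le C\|x_i-x_j\|.
\end{aligned}
\end{equation}
Applying $\partial_v$ and $\nabla_\xi+z\,\partial_v$ to~\eqref{eq:level}, and using the bounds for the derivatives of $\tau_i$, we obtain
\begin{equation}\label{eq:chain}
\langle g_i,h\,\partial_vx_i\rangle\ge h-C\beta,\qquad \|M_i^\top g_i-q_i\|\le C\beta .
\end{equation}

\medskip\noindent\textbf{Constructing the vectors.}
Suppose that $C\beta\le h/4$. We claim that there are vectors $Z_i$ with
\begin{equation}\label{eq:Z}
\|Z_i\|\le C'\sqrt h,\qquad\|Z_i-Z_j\|\le C'\|x_i-x_j\|,\qquad\langle g_i,Z_i\rangle\ge h ,
\end{equation}
where $C'\ge1$ depends only on $C$. If $h\ge1$, take $Z_i=2h\,\partial_vx_i$.

If $h<1$, put
\[
Y_i=h\,\partial_vx_i+M_iq_i,\qquad \chi_i=\frac{2h}{h+\|q_i\|^2},\qquad Z_i=\chi_iY_i .
\]
By~\eqref{eq:chain},
\[
\langle g_i,Y_i\rangle\ge\tfrac34h+\|q_i\|^2-\tfrac14h\|q_i\|\ge\tfrac12(h+\|q_i\|^2),
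\]
which gives the last inequality in~\eqref{eq:Z}. Since $q_i-q_j=x_i-x_j$, the bounds~\eqref{eq:derivs} give
\[
\|Y_i\|\le2C\|q_i\|,\qquad\|Y_i-Y_j\|\le C(2+\|q_i\|)\|x_i-x_j\| .
\]
We also have $\chi_i\le2$ and $\chi_i\|q_i\|\le\sqrt h\le1$. This proves the first inequality in~\eqref{eq:Z}. For the second, assume $\|q_j\|\le\|q_i\|$. Then
\[
|\chi_i-\chi_j|\,\|q_j\|=\frac{\chi_i\chi_j}{2h}\big(\|q_i\|^2-\|q_j\|^2\big)\|q_j\|\le\frac{\chi_i\|q_i\|\,\chi_j\|q_j\|}{h}\|x_i-x_j\|\le\|x_i-x_j\| .
\]
Writing $Z_i-Z_j=\chi_i(Y_i-Y_j)+(\chi_i-\chi_j)Y_j$, we get $\|Z_i-Z_j\|\le7C\|x_i-x_j\|$. This proves the claim.

\medskip\noindent\textbf{Conclusion.}
Let $c_1=\min\{1/(4C),1/C'^2\}$. If $\beta\le c_1h$, the vectors $X_i=(\beta/h)Z_i$ solve~\eqref{eq:feasible}, contrary to the choice of the $x_i$. Therefore
\[
H+\eps'>c_1\dist(v,\cC)\qquad\text{for all }v\notin\cC .
\]
Neither $c_1$ nor the bound on the size of $\cC$ depends on $\eps'$. Taking $c=c_1/2$ and $\eps'=c\eps$ gives $H>c\dist(v,\cC)$ whenever $\dist(v,\cC)\ge\eps$.
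\end{proof}

\begin{theorem}[Acceleration without convexity]\label{thm:anchor}
Let $E_\omega$ be a definable family of nonnegative $C^2$ functions on open sets $U_\omega\subset\R^m$. Let $D\ge1$ and $\delta\in(0,1)$. There is a constant $C$ such that the following holds for all $\omega$, all $\theta\in U_\omega$, all $R,\bar v,\eps>0$ and all integers $T\ge1$. Let
\[
\Psi=E_\omega+\frac1{2T^2}\|\cdot-\,\theta-R\xi\|^2 .
\]
Suppose that, for every $\xi\in\B(0,1)$, we have $2\Psi(\theta)\le\bar v$, the set $\{\Psi\le\bar v\}$ is a compact subset of $U_\omega\cap\B(\theta,DR)$, and $\|\nabla^2\Psi\|\le5$ on this set. Start from $y=\theta$ and repeat $y\gets\mathrm{Epoch}(\Psi,y,T,\bar v)$. Then, with probability at least $1-\delta$, a point with $\|\nabla\Psi(y)\|\le\eps$ is reached within
\[
C\log(2+\bar v/\eps^2)
\]
epochs.
\end{theorem}

\begin{proof}
\textbf{Rescaling.}
For $\|x\|<D$ with $\theta+Rx\in U_\omega$, let
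\[
\phi(x)=\frac{T^2}{R^2}E_\omega(\theta+Rx)+\frac12\|x\|^2 .
\]
These functions form a definable family with real parameters $(\omega,\theta,R,T)$, and
\[
\Psi(\theta+Rx)=\frac{R^2}{T^2}\Big(\phi(x)-\langle\xi,x\rangle+\frac12\|\xi\|^2\Big).
\]
Apply Theorem~\ref{thm:field} with $\delta/2$ and $T^2\eps^2/R^2$ in place of $\delta$ and $\eps$. Transport each field $X$ to the field $\theta+Rx\mapsto RX(x)$, which has the same Lipschitz constant.

With probability at least $1-\delta/2$ we obtain a set $\cC$ of at most $N+1$ values, to which we have added $0$, with the following property. If $\dist(v,\cC)\ge\eps^2$ and $\beta=c\dist(v,\cC)$, then some $\gamma$-Lipschitz field satisfies
\[
\|X\|\le T\sqrt\beta,\qquad\langle\nabla\Psi,X\rangle\ge\beta\quad\text{on }\{|\Psi-v|\le\beta\}\cap\B(\theta,DR).
\]
Fix such a $\xi$.

\medskip\noindent\textbf{One epoch.}
Suppose an epoch starts at $y$ with $v=\Psi(y)\le\Psi(\theta)$ and $\|\nabla\Psi(y)\|>\eps$. Put $\Delta(v)=\eps^2+\dist(v,\cC)$. By Lemma~\ref{lem:epoch}, the epoch always decreases $\Psi$ by at least $\eps^2/10$. If $\dist(v,\cC)\ge\eps^2$, then $0\in\cC$ gives $v+\beta\le2v\le\bar v$, so the second part of that lemma also applies. In both cases the epoch decreases $\Psi$ by at least $c_2\Delta(v)$ with probability at least $c_2$, where $c_2\in(0,1]$ depends only on $c$ and $m$.

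\medskip\noindent\textbf{Counting epochs.}
Let
\[
W(v)=\int_0^v\frac{\mathrm du}{\Delta(u)}\ \le\ 2(N+1)\log(1+v/\eps^2).
\]
Since $\Delta$ is $1$-Lipschitz, a decrease of $v$ by $c_2\Delta(v)$ decreases $W$ by at least $c_2/2$. The quantity $W(\Psi(y))$ is nonnegative and never increases. Hence the expected number of epochs before $\|\nabla\Psi(y)\|\le\eps$ is at most $2W(\bar v)/c_2^2$. Markov's inequality completes the proof.
\end{proof}

\begin{remark}[Other losses]
Theorem~\ref{thm:anchor} does not use the least-squares structure. Under its hypotheses, the choice $R=1$ and $\eps=T^{-2}$ yields $\|\nabla E_\omega\|\le(D+2)/T^2$. For bounded $\bar v$, a gradient of norm $\eta$ is therefore found with $O(\eta^{-1/2}\log\frac1\eta)$ function and gradient evaluations. After scaling, this covers, for example, the cross-entropy loss of a $\tanh$ network with weight decay.
\end{remark}

\subsection{Global convergence}
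\begin{assumption}\label{as:bounded}
The set $\mathcal L=\{\theta\in\overline\B(0,\rho+1):\|F(\theta)\|\le3\|F(\theta_0)\|\}$ is contained in $\B(0,\rho-1)$.
\end{assumption}
If $F$ is analytic on $\R^m$ and $\|F\|$ has bounded sublevel sets, then both assumptions hold for any $\theta_0$ after choosing $\rho$ and scaling $F$.

\begin{theorem}[Global convergence]\label{thm:global}
Let Assumptions~\ref{as:analytic} and~\ref{as:bounded} hold, and let $0<\eps<\|F(\theta_0)\|$. There is a constant $C$, depending only on the family, $\rho$ and $p$, such that Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(i)] The expected number of steps until a candidate satisfies $\|F(x)\|\le\eps$ or $S(x)\le\eps$ is at most
\[
C\,\eps^{-(1-p/2)}\log^3(1/\eps).
\]
\item[(ii)] If $p=1$ and $S\ge1/\kappa$ on $\mathcal L$ for some $\kappa\ge2$, then the expected number of steps until $\|F(x)\|\le\eps$ is at most
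\[
C\big(\sqrt\kappa\,\log^3\kappa+\log(1/\eps)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Every accepted point lies in $\mathcal L\subset\Omega$, so Lemma~\ref{lem:stage}(ii) applies to every stage. Let $C_1\ge T_0$ be a large constant.

\medskip\noindent\textbf{Proof of (i).}
Let $T^*=C_1\eps^{p/2-1}$. In a stage with $r>\eps$ and $T\ge T^*$, with probability at least $7/8$,
\[
\|d\|\le C_0\,r^{p-1}/T^2\le C_0\,\eps/C_1^2\le\eps/37 .
\]
The candidate is then either accepted or, by Lemma~\ref{lem:candidate}(a), satisfies $S(x)\le36\|d\|+\|d\|^2/\eps\le\eps$. At most $\log_2(1/\eps)$ rounds have $r>\eps$. The claim follows from~\eqref{eq:round}.

\medskip\noindent\textbf{Proof of (ii).}
The point $\hat x$ of Lemma~\ref{lem:candidate}(b) belongs to $\mathcal L$. Hence a candidate is accepted whenever
\begin{equation}\label{eq:accept}
\|d\|^2\le r/200\quad\text{and}\quad94\|d\|<1/\kappa .
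\end{equation}
If $r\ge\kappa^{-2}$, the bound $\|d\|\le C_0/T^2$ implies~\eqref{eq:accept} for $T\ge C_1\sqrt\kappa$. There are $O(\log\kappa)$ such rounds. If $r<\kappa^{-2}$, the bound $\|d\|\le C_0\sqrt r/T$ implies~\eqref{eq:accept} for $T\ge C_1$. There are at most $\log_2(1/\eps)$ such rounds with $r>\eps$. Summing~\eqref{eq:round} over both groups proves the claim.
\end{proof}

\begin{remark}
Since $\|J\|\le1$, the hypothesis of (ii) holds when $J$ has full row rank and singular values in $[1/\kappa,1]$ on $\mathcal L$. The standard bound for GD is then $O(\kappa^2\log\frac1\eps)$, and the local bound for SPGD in~\cite{CHL} is $O(\kappa\log\frac1\eps)$. Algorithm~\ref{alg:main} does not need to know $\kappa$, $\vartheta$ or the constants $C$.
\end{remark}

\section{Conclusions}\label{sec:concl}
When the damping is proportional to the residual, the SVD-preconditioned direction is close to the gradient of an explicit energy with bounded curvature. After a randomly centered Tikhonov term is added, momentum finds stationary points of this energy at the rate known for convex functions. For analytic residuals and $p=1$, the two effects together reduce the exponent of GD by a factor of at least four, locally at arbitrary zeros and globally on bounded sublevel sets.

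Several questions remain. We have no explicit bound on how the constants depend on the dimension, and we have not tested the method numerically. Our proofs do not cover mini-batches, Adam's diagonal scaling, or momentum applied to the undamped and uncorrected SPGD direction.

\appendix
\section{Lemmas for Section 2}\label{app:A}
Assumption~\ref{as:analytic} is in force throughout this appendix.

\begin{lemma}\label{lem:energy}
Let $0<\mu\le1$ and $y\in\overline\Omega$ satisfy $2E_\mu(y)\le\mu^{2-p}/64$. At the point $y$, put $w=(JJ^\top+\mu I)^{-1}F$ and $d=J^\top w=(J^\top J+\mu I)^{-1}J^\top F$. Then, at $y$,
\begin{gather*}
\|\nabla^2E_\mu\|\le4,\qquad\|\nabla E_\mu-B\nabla f\|\le\tfrac12\|B\nabla f\|,\\
\|w\|\le\tfrac18,\qquad\|d\|\le\min\big\{\sqrt\mu/8,\ 2\mu^{p-1}\|\nabla E_\mu\|\big\}.
\end{gather*}
\end{lemma}

\begin{proof}
Write $K=JJ^\top$. For $s\ge\mu$ let
\[
w_s=(K+sI)^{-1}F,\quad d_s=J^\top w_s,\quad Q_s=\tfrac12\langle F,w_s\rangle,\quad\eta_s=\tfrac18(\mu/s)^{1-p/2}.
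\]
For $\lambda\ge0$ we have $(\lambda+\mu)^p/(\lambda+s)\le s^{p-1}$. Hence $\|d_s\|^2+s\|w_s\|^2=2Q_s\le2s^{p-1}E_\mu$, and
\begin{equation}\label{eq:ws}
\|w_s\|\le\eta_s,\qquad\|d_s\|\le\eta_s\min\{1,\sqrt s\},\qquad\|d_s\|\le s^{p-1}\|B\nabla f\| .
\end{equation}
Taking $s=\mu$, we see that it suffices to prove the first two assertions. For $p=0$ they are immediate, because $E_\mu=f$, $B=I$ and $\|F(y)\|\le1/8$. Let $p>0$.

\medskip\noindent\textbf{Derivatives of $Q_s$.}
We have $Q_s=\max_w\{\langle w,F\rangle-\frac12\|J^\top w\|^2-\frac s2\|w\|^2\}$, with maximizer $w_s$. Let primes denote derivatives along a unit vector $a$. Differentiating gives
\begin{align*}
\nabla Q_s&=d_s-\sum\nolimits_i(w_s)_i\nabla^2F_i\,d_s,\\
Q_s''&=\langle w_s,F''\rangle-\|J'^\top w_s\|^2-\langle d_s,J''^\top w_s\rangle+\langle b,(K+sI)^{-1}b\rangle,
\end{align*}
where $b=J(a-J'^\top w_s)-J'd_s$. Since $\|J\|\le1$, we have $\|(K+sI)^{-1/2}J\|^2\le1/(1+s)$. Using~\eqref{eq:ws} and $\eta_s\le1/8$, we obtain
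\begin{equation}\label{eq:Qs}
\begin{aligned}
\|\nabla Q_s-d_s\|&\le\eta_ss^{p-1}\|B\nabla f\|,\\
|Q_s''|&\le\eta_s+4\eta_s^2+\frac{2(1+\eta_s)^2}{1+s}\le\frac32\eta_s+\frac3{1+s}.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Integration in $s$.}
For $p<1$ let $\mathrm d\nu=\frac{\sin\pi p}{\pi}(s-\mu)^{-p}\,\mathrm ds$ on $(\mu,\infty)$. For $p=1$ let $\nu$ be the unit mass at $\mu$. In both cases
\[
\int\frac{\mathrm d\nu}{\lambda+s}=(\lambda+\mu)^{-p},\qquad\int s^{-q}\,\mathrm d\nu=\mu^{1-p-q}\,\frac{\Gamma(q+p-1)}{\Gamma(p)\Gamma(q)}\quad(q>1-p),
\]
where $\Gamma$ is Euler's function. Thus $E_\mu=\int Q_s\,\mathrm d\nu$ and $B\nabla f=\int d_s\,\mathrm d\nu$. We may differentiate under the integral, since the derivatives of $Q_s$ are locally $O(1/s)$.

For $q=1-p/2$ and $q=2-3p/2$, the ratio of gamma functions equals
\[
\frac{2\Gamma(1+p/2)}{\Gamma(1+p)\Gamma(1-p/2)}\qquad\text{and}\qquad\frac{\Gamma(1-p/2)}{\Gamma(p)\Gamma(2-3p/2)},
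\]
respectively. Both are at most $3$, because $\Gamma\ge0.88$ on $(0,\infty)$, $\Gamma\ge1$ on $(0,1]$, and the numerators are at most $2$. Consequently
\[
\int\eta_s\,\mathrm d\nu\le\tfrac38\mu^{1-p}\le\tfrac38,\qquad\int\eta_ss^{p-1}\,\mathrm d\nu\le\tfrac38,\qquad\int\frac{\mathrm d\nu}{1+s}\le1 .
\]
Integrating~\eqref{eq:Qs} completes the proof.
\end{proof}

\begin{lemma}\label{lem:candidate}
In the setting of Lemma~\ref{lem:energy}, write $\mu=16r$ and $x=y-d$. Then $\|d\|\le\sqrt r/2$ and $\|F(x)\|\le3r$. If $\|F(x)\|>r/2$, then:
\begin{enumerate}
\item[(a)] $S(x)\le36\|d\|+\|d\|^2/r$;
\item[(b)] if $\|d\|^2\le r/200$, there is $\hat x$ with $\|\hat x-x\|\le\|d\|$, $r/4\le\|F(\hat x)\|\le3r$ and $S(\hat x)\le94\|d\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:energy} gives $\|d\|\le\sqrt r/2\le1/8$, so all points below lie in $\overline\B(0,\rho+1)$. Write $J=J(y)$. Since $F(y)-Jd=\mu w$,
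\begin{equation}\label{eq:taylor}
\|F(x)-\mu w\|\le\tfrac12\|d\|^2\le r/8 .
\end{equation}
Together with $\mu\|w\|\le2r$, this gives $\|F(x)\|\le3r$. Next,
\[
J(x)^\top F(x)=\mu d+\mu(J(x)-J)^\top w+J(x)^\top(F(x)-\mu w)
\]
has norm at most $18r\|d\|+\frac12\|d\|^2$. This proves (a).

For (b) we may assume $d\ne0$, since otherwise $\hat x=x$ works. By~\eqref{eq:taylor}, $\mu\|w\|\ge3r/8$. The unit vector $\hat w=w/\|w\|$ therefore satisfies $\|J^\top\hat w\|\le43\|d\|$. For $\|z-x\|\le\|d\|$,
\[
\|F(z)\|\ge\langle\hat w,F(z)\rangle\ge\mu\|w\|+\langle J^\top\hat w,z-x\rangle-\tfrac12\|z-y\|^2\ge\|F(x)\|-46\|d\|^2\ge r/4 .
\]
Hence a minimizer $\hat x$ of $\|F(z)\|+47\|z-x\|^2$ over $\overline\B(x,\|d\|)$ is an interior point with $r/4\le\|F(\hat x)\|\le\|F(x)\|$. The first-order condition gives $S(\hat x)\le94\|d\|$.
\end{proof}

\begin{lemma}\label{lem:stage}
There are constants $C_0$ and $T_0\ge2$, depending only on the family, $\rho$ and $p$, with the following property. Consider a stage of Algorithm~\ref{alg:main} with $\theta\in\Omega$, and suppose that either
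\begin{enumerate}
\item[(i)] $R=Te$ and $\overline\B(\theta,3R)\subset\Omega$, or
\item[(ii)] Assumption~\ref{as:bounded} holds.
\end{enumerate}
Then its epochs stay in $\Omega$, the final point satisfies $\|y-\theta\|\le3Te$, and Lemma~\ref{lem:candidate} applies to its candidate. If $T\ge T_0$, then with conditional probability at least $7/8$,
\[
\|d\|\le C_0\min\Big\{\frac{r^{p/2}}T,\ \frac{r^{p-1}}{T^2}\Big\}.
\]
\end{lemma}

\begin{proof}
We verify the hypotheses of Theorem~\ref{thm:anchor} with $\bar v=2e^2$ and $D=4+2\rho$. Since $p$ is rational, the functions $E_\mu$ on $\Omega$ form a definable family with parameters $\omega\in P$ and $\mu\in(0,1]$. We have $E_\mu(\theta)\le e^2/2$ and $R\le Te$, so $2\Psi(\theta)\le\bar v$.

Let $y\in\overline\Omega$ satisfy $\Psi(y)\le\bar v$, where $\Psi$ is given by the same formula on $\overline\Omega$. Then $2E_\mu(y)\le4e^2=\mu^{2-p}/64$. Thus Lemmas~\ref{lem:energy} and~\ref{lem:candidate} apply at $y$, and $\|\nabla^2\Psi(y)\|\le5$. The Tikhonov term gives $\|y-\theta\|\le2Te+R\le3Te$. Since also $\|y-\theta\|\le2\rho$, we have $\|y-\theta\|<DR$ for both possible values of $R$.

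In case (i), $y\in\Omega$ directly. In case (ii), Lemma~\ref{lem:candidate} gives $y-d\in\mathcal L$ and $\|d\|\le1/8$, so again $y\in\Omega$. Hence $\{\Psi\le\bar v\}$ is a compact subset of $\Omega$. By Lemma~\ref{lem:epoch}, the points $x_t$ of all epochs remain in it.

Apply Theorem~\ref{thm:anchor} with $\delta=1/8$ and $\eps=R/T^2$. Since $e\le1$, we have $\bar v/\eps^2\le2T^4$. For $T\ge T_0$, the required number of epochs is therefore at most $\log^2T$. So, with probability at least $7/8$, the stage ends with $\|\nabla\Psi(y)\|\le R/T^2$. Then $\|\nabla E_\mu(y)\|\le(D+2)R/T^2$, and Lemma~\ref{lem:energy} gives
\[
\|d\|\le2(D+2)\mu^{p-1}R/T^2 .
\]
The claim follows from $R\le1$ and $R\le Te=T\mu^{1-p/2}/16$.
\end{proof}

\section{Auxiliary lemmas for Section 3}\label{app:B}
We use the subanalytic preparation theorem of Parusi\'nski~\cite{Par} and Lion and Rolin~\cite{LR}; see also~\cite{CM}.
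\begin{quote}
Let finitely many definable functions be given on a definable set $A\subset\R^l\times\R$ with coordinates $(y,v)$. Then $A$ has a finite partition into definable cells. Each cell is either a graph over its base or a band $\{b^-(y)<v<b^+(y)\}$ over its base, with continuous or infinite walls $b^\pm$. On each band there is a definable center $b(y)\ne v$, common to all the functions, such that each of them has the form
\begin{equation}\label{eq:prep}
G=m_0\,V(m_1,\dots,m_s),\qquad m_j=a_j(y)\,|v-b(y)|^{q_j}.
\end{equation}
Here the $a_j$ are definable, the $q_j$ are rational, the map $(m_1,\dots,m_s)$ is bounded, and $V$ is analytic and nowhere zero on a neighborhood of the closure of its range.
\end{quote}

\begin{lemma}\label{lem:prep}
Let $G_1,\dots,G_k$ be definable functions on a definable set $A$ of points $(\omega,\xi,v)$, where $\xi\in\R^m$ and $v\in\R$.
\begin{enumerate}
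\item[(a)] There are $C$ and $N$ such that, for every $(\omega,\xi)$, some nonempty set $\cC\subset\R$ of at most $N$ points satisfies
\[
|\partial_vG_i|\le C|G_i|/\dist(v,\cC)\qquad\text{for all $i$, whenever }(\omega,\xi,v)\in A,\ v\notin\cC .
\]
\item[(b)] There are finitely many definable maps $z_l(\omega,\xi)\in\R^m$, and for each $\delta>0$ a constant $C_\delta$, with the following property. For every $\omega$, all $\xi\in\B(0,1)$ outside a set of probability at most $\delta$ satisfy: if $(\omega,\xi,v)\in A$ and $v\notin\cC$, then the functions $G_i(\omega,\cdot,\cdot)$ are defined and $C^1$ near $(\xi,v)$, and for some $z=z_l(\omega,\xi)$,
\[
\|\nabla_\xi G_i+z\,\partial_vG_i\|\le C_\delta|G_i|\qquad\text{for all }i .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the preparation theorem with $y=(\omega,\xi)$. Let $\cC$ consist of $0$ and the values at $y$ of all graphs, finite walls and centers. A point of $A$ with $v\notin\cC$ lies in a band, and there $|v-b|\ge\dist(v,\cC)$.

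In~\eqref{eq:prep}, both $\nabla V/V$ and $m_1,\dots,m_s$ are bounded. Hence any directional derivative $\partial$ with $|\partial a_j|\le\Lambda|a_j|$ for all $j$ satisfies
\begin{equation}\label{eq:logder}
|\partial G|\le C\Big(\Lambda+\frac{|\partial(v-b)|}{|v-b|}\Big)|G| .
\end{equation}
Taking $\partial=\partial_v$ and $\Lambda=0$ proves (a), for any number of parameters.

For (b), extend all coefficients $a_j$, centers and finite walls by zero outside their bases. Let the maps $z_l$ be the gradients $\nabla_\xi b$ of the centers, set to zero where they do not exist. Fix $\omega$. For almost every $\xi$, all these extended functions are $C^1$ near $\xi$, and the indicator functions of the bases are constant near $\xi$. This gives the assertion that the $G_i$ are defined and $C^1$ near $(\xi,v)$.

Now apply (a) to the coefficients $a_j$, with one coordinate $\xi_i$ in the role of $v$. On each line in that coordinate direction, $|\partial_{\xi_i}a_j|\le(C/\delta')|a_j|$ outside a set of length at most $2N\delta'$. By Fubini's theorem, for small $\delta'$ these bounds hold for all $i$ and $j$ outside a set of probability $\delta$. The choice of $\delta'$ does not depend on $\omega$. Finally, with $z=\nabla_\xi b$ for the band containing the point, each component of $\nabla_\xi+z\,\partial_v$ annihilates $v-b$. Thus~\eqref{eq:logder} proves (b).
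\end{proof}

\begin{lemma}\label{lem:epoch}
Let $\Psi$ be $C^2$ on an open subset of $\R^m$. Suppose that $\{\Psi\le\bar v\}$ is compact and that $\|\nabla^2\Psi\|\le5$ on it. Let $v=\Psi(x_0)<\bar v$. Then all points $x_t$ of $\mathrm{Epoch}(\Psi,x_0,T,\bar v)$ lie in $\{\Psi<\bar v\}$, and the returned value is at most $v-\|\nabla\Psi(x_0)\|^2/10$.

Suppose in addition that $\beta>0$, that $v+\beta\le\bar v$, and that a $\gamma$-Lipschitz field $X$ on $\R^m$ satisfies $\|X\|\le T\sqrt\beta$ everywhere and $\langle\nabla\Psi,X\rangle\ge\beta$ on $\{|\Psi-v|\le\beta\}$. Then the returned value is at most $v-c\beta$ with probability at least $c$, where $c>0$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
Replace $\Psi$, $\bar v$ and $\beta$ by $(\Psi-v)/5$, $(\bar v-v)/5$ and $\beta/5$. Now $\Psi(x_0)=0$, $g_t=\nabla\Psi(y_t)$, and the Hessian has norm at most $1$ on the sublevel set. By compactness and continuity, the segment from $y_t$ to $y_t-g_t$ stays in that set whenever $\Psi(y_t)<\bar v$. Hence
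\begin{equation}\label{eq:descent}
\Psi(x_{t+1})\le\Psi(y_t)-\tfrac12\|g_t\|^2,\qquad\|\nabla\Psi(x_{t+1})\|\le2\|g_t\| .
\end{equation}
Since $y_0=x_0$, this proves the first part. For the second part put $\Lambda=\max\{\gamma,3\}$. After the rescaling, $X$ is $\Lambda$-Lipschitz and $\|X\|\le\Lambda T\sqrt\beta$.

\medskip\noindent\textbf{A stopping time.}
Let $\eta\in(0,\frac14]$ be chosen below, and put $\ell=-2\eta\beta$. Let $\varphi_t(s)=\Psi(x_t+su_t)$, and let $\bar s_t\in(0,\infty]$ be the first $s$ at which $\varphi_t$ reaches $\ell$ or $\beta$. Let $\tau$ be the first $t<T$ at which one of the following occurs, with $\tau=T$ if none does:
\begin{enumerate}
\item[(A)] $s_t\ge\bar s_t$ and $\varphi_t(\bar s_t)=\ell$;
\item[(B)] $s_t<\bar s_t$ and $\Psi(x_{t+1})\le\ell$;
\item[(C)] $s_t\ge\bar s_t$ and $\varphi_t(\bar s_t)=\beta$; or $s_t<\bar s_t$, $\Psi(x_{t+1})>\ell$ and $\|u_{t+1}\|^2>\beta$.
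\end{enumerate}
Below, (A), (B) and (C) denote the events that the corresponding case occurs at time $\tau$. The loop is not left before time $\tau$, and the event $\{t\le\tau\}$ is determined before $s_t$ is drawn. On that event,
\[
\ell<\Psi(x_t)<\beta,\qquad\|u_t\|^2\le\beta .
\]

For $1\le t\le\tau$ we have $\|g_{t-1}\|=\|u_t-u_{t-1}\|\le2\sqrt\beta$. So~\eqref{eq:descent} gives $|\varphi_t'(0)|\le4\beta$, and this also holds for $t=0$. Moreover, $|\varphi_t''|\le\beta$ on $[0,\bar s_t)$. It follows that
\begin{equation}\label{eq:slope}
|\varphi_t'(s)|\le5\beta\qquad\text{for }0\le s<\bar s_t .
\end{equation}
For $s\le1$ this is immediate. For $s>1$ we use $|\varphi_t'(s)|\le|\varphi_t(s)-\varphi_t(s-1)|+\beta/2\le2\beta$.

\medskip\noindent\textbf{Energy balance.}
For $t\le\tau$ with $t<T$, let
\[
\zeta_t=\varphi_t(\min\{s_t,\bar s_t\})-\varphi_t(0)-\varphi_t'(s_t)\one_{\{s_t<\bar s_t\}},
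\]
and let $\zeta_t=0$ for $t>\tau$. Given the past, the difference of the first two terms and the last term both have mean $\int_0^{\bar s_t}\varphi_t'(s)\exp(-s)\,\mathrm ds$. This identity takes the place of convexity. It shows that
\[
\mathcal M_t=2\eta\beta+\sum_{j<t}\zeta_j,\qquad 0\le t\le T,
\]
is a martingale. If $t\le\tau$ and $s_t<\bar s_t$, then~\eqref{eq:descent} and $\varphi_t'(s_t)=\langle g_t,u_t\rangle$ give
\[
\Psi(x_{t+1})+\tfrac12\|u_{t+1}\|^2\le\Psi(x_t)+\tfrac12\|u_t\|^2+\zeta_t .
\]
By induction, $\mathcal M_t\ge\Psi(x_t)-\ell+\frac12\|u_t\|^2$ for $t\le\tau$. At the stopping time we obtain $\mathcal M_{\tau+1}\ge0$ on (A) and $\mathcal M_{\tau+1}\ge\beta/2$ on (C). On (B), inequality~\eqref{eq:slope} gives $\mathcal M_{\tau+1}\ge-5\beta$.

Put $q=\Prob(\mathrm A)+\Prob(\mathrm B)$ and $\sigma=2\eta+5q$. The positive part of $\mathcal M_t$ then has mean at most $\sigma\beta$. Therefore
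\begin{equation}\label{eq:kinetic}
\Prob(\mathrm C)\le2\sigma,\qquad\Ex\big[\|u_t\|^2\one_{\{t\le\tau\}}\big]\le2\sigma\beta\quad(0\le t\le T).
\end{equation}

\medskip\noindent\textbf{Virial inequality.}
Let $V_t=\langle X(x_t),u_t\rangle$, so that $V_0=0$. For $t<\tau$ we have $\langle X(y_t),g_t\rangle\ge\beta$. The Lipschitz bound on $X$ gives
\begin{align*}
V_{t+1}&\le\langle X(y_t),u_t\rangle-\beta+\Lambda\|g_t\|\|u_{t+1}\|\\
&\le V_t-\beta+\Lambda\big((s_t+\tfrac12)\|u_t\|^2+\tfrac32\|u_{t+1}\|^2\big),
\end{align*}
where we used $\|g_t\|\le\|u_t\|+\|u_{t+1}\|$. Sum over $t<T$ on the event $\{\tau=T\}$, use $|V_T|\le\Lambda T\sqrt\beta\,\|u_T\|$, and take expectations. By~\eqref{eq:kinetic} and $\Ex s_t=1$,
\[
\Prob(\tau=T)\le\Lambda\sqrt{2\sigma}+6\Lambda\sigma .
\]

\medskip\noindent\textbf{Conclusion.}
Adding the probabilities of all cases gives
\[
1\le q+2\sigma+\Lambda\sqrt{2\sigma}+6\Lambda\sigma .
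\]
If $q\le\eta$, then $\sigma\le7\eta$, and this inequality is false for a small $\eta$ depending only on $\Lambda$. Fix such an $\eta$. Then $q>\eta$.

On (B) the returned value is at most $\ell$. Given (A), the overshoot $s_\tau-\bar s_\tau$ is exponential with mean $1$. Since $\varphi_\tau'(\bar s_\tau)\le0$ and $\varphi_\tau''\le\beta$ as long as the ray stays in the sublevel set,
\[
\varphi_\tau(\bar s_\tau+s)\le\ell+\tfrac12\beta s^2\le-\eta\beta\qquad\text{for }0\le s\le\sqrt{2\eta}.
\]
For such an overshoot the point $y_\tau$ passes the test, and $\Psi(x_{\tau+1})\le-\eta\beta$. Hence the returned value is at most $-\eta\beta$ with probability at least $\eta\,(1-\exp(-\sqrt{2\eta}))$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AAFV} M.~Ahookhosh, F.~J. Arag\'on Artacho, R.~M.~T. Fleming, and P.~T. Vuong. Local convergence of the Levenberg--Marquardt method under H\"older metric subregularity. \emph{Adv. Comput. Math.}, 45, 2019.
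\bibitem{AB} H.~Attouch and J.~Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.}, 116, 2009.
\bibitem{CGT} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem{CHL} Z.~Chang, W.~Hao, and N.~Liu. SVD-preconditioned gradient descent method for solving nonlinear least squares problems. arXiv:2602.09057, 2026.
\bibitem{CM} R.~Cluckers and D.~J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.}, 156, 2011.
\bibitem{DK} D.~D'Acunto and K.~Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. \emph{Bull. London Math. Soc.}, 38, 2006.
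\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.
\bibitem{DM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.
\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{DP} D.~Drusvyatskiy and C.~Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.}, 178, 2019.
\bibitem{Even} M.~Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. In \emph{NeurIPS}, 2021.
\bibitem{FS} C.~Fefferman and P.~Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.}, 28, 2018. arXiv:1801.00325.
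\bibitem{FY} Z.~Feng and H.~Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak--\L ojasiewicz inequality. arXiv:2603.21516, 2026.
\bibitem{Her} J.~Hermant, J.-F. Aujol, C.~Dossal, L.~Huang, A.~Rondepierre, and I.~Waldspurger. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.
\bibitem{KKZ} M.~Karapetyants, V.~Kolmogorov, and J.~Zapata. A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329, 2026.
\bibitem{KW} S.~Kassing and S.~Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak--\L ojasiewicz inequality. arXiv:2410.16849, 2024.
\bibitem{LR} J.-M. Lion and J.-P. Rolin. Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Ann. Inst. Fourier}, 47, 1997.
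\bibitem{Loj} S.~\L ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'equations aux d\'eriv\'ees partielles}, CNRS, 1963.
\bibitem{NesGN} Yu.~Nesterov. Modified Gauss--Newton scheme with worst case guarantees for global performance. \emph{Optim. Methods Softw.}, 22, 2007.
\bibitem{NesSmall} Yu.~Nesterov. How to make the gradients small. \emph{Optima}, 88, 2012.
\bibitem{Pal} V.~P. Palamodov. Stability of motion and algebraic geometry. \emph{Amer. Math. Soc. Transl. Ser. 2}, 168, 1995.
\bibitem{Par} A.~Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 27, 1994.
\bibitem{SC} A.~Scagliotti and P.~Colli Franzone. A piecewise conservative method for unconstrained convex optimization. \emph{Comput. Optim. Appl.}, 81, 2022.
\bibitem{SHT} P.~Schnell, P.~Holl, and N.~Thuerey. Half-inverse gradients for physical deep learning. In \emph{ICLR}, 2022.
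\bibitem{STP} L.~Stella, A.~Themelis, and P.~Patrinos. Forward--backward quasi-Newton methods for nonsmooth optimization problems. \emph{Comput. Optim. Appl.}, 67, 2017.
\bibitem{YG} N.~Yudin and A.~Gasnikov. Optimal Gauss--Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
\bibitem{YFL} P.~Yue, C.~Fang, and Z.~Lin. On the lower bound of minimizing Polyak--\L ojasiewicz functions. In \emph{COLT}, 2023.
\bibitem{ZC} Q.~Zhang and A.~Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. In \emph{ICML}, 2024.
\end{thebibliography}

\end{document}
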